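# The Minimax Regret of Online Federated Learning under Client Subsampling, Periodic Transmission and Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online federated learning (OFL), $K$ clients learn a $D$-dimensional model from streams of length $T$. Uplink traffic is reduced by transmitting every $L$ steps, sampling each client with probability $p$, and quantizing each message to $q$ bits. In existing bounds, keeping a fraction $\gamma$ of the traffic multiplies the regret by about $\gamma^{-1/2}$. We determine the minimax regret for every $(L,p,q)$, up to logarithmic factors, for smooth convex losses, large models and one-pass gradient-based methods. The three techniques have different prices. At a fixed $\gamma$, periodic transmission adds regret of order $T^{1/2}$, subsampling adds $T^{(K-1)/(3K-2)}$, and quantization adds a term polylogarithmic in $T$. The converse allows arbitrary interactive encoders with unlimited memory. It also shows that, with any schedule, matching the regret of full communication takes $\tilde\Theta(KD\sqrt T)$ uplink bits.

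**Index Terms.** Online learning, federated learning, minimax regret, communication complexity.

## 1 Introduction

Federated learning trains a shared model on data that remain with the clients [2]. In its online form, each sample is predicted on arrival with the current global model, and performance is measured by cumulative regret [3], [4]. The main cost is the uplink.

Kwon, Park and Hong [1] combined the three standard ways of reducing this cost in one method, OFedIQ. They bounded its regret in terms of the gradients at the best model in hindsight, and chose the period, sampling rate and quantizer by minimizing that bound. This optimizes an upper bound for one algorithm. We ask for the least regret that the uplink itself permits, and hence how a communication budget should be spent.

### 1.1 Related Works

The bound in [1] is at least $\sqrt{L/p}$ times that of the full-communication method FedOGD. Yang, Li and Zhang [5] give the rate $\sqrt{T/\delta}$ for Lipschitz losses on bounded domains with a black-box $\delta$-contractive compressor. Square-root lower bounds are also known when gradients are encoded one at a time [6], [7]. These converses do not cover clients that design their own encoders and encode their whole history.

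For stochastic optimization, error feedback moves compression into lower-order terms [8]. Sahu et al. [9] obtain a similar effect for periodic transmission when temporal variation is mild. Patel et al. [10] study adaptive adversaries and predictions made with local models. The factor $\sqrt L$ for fixed batches is classical; see [11] for general batch lengths. Randomization is known to help against fixed streams under switching budgets [12] and message budgets [13].

We use several earlier ideas.

- Kanade, Liu and Radunović [13] pay for stale decisions with negative regret earned in randomly chosen phases. Our method does this at all time scales, using dyadic sums as in continual counting [14] and random sparsification with a common mask as in [15].
- Hiding a direction behind a radially symmetric function is related to the wall function of Bubeck et al. [16].
- Our Lemma 5 is a variant of the Fisher-information argument of Barnes, Han and Özgür [17], applied to a Gaussian CEO-type problem [18].

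### 1.2 Contributions

- We find the minimax regret for every $(L,p,q)$ in closed form, up to logarithmic factors (Theorems 1 and 2). The price of communication has three phases. The first is the familiar square-root law. To our knowledge the other two, including the exponent $(K-1)/(3K-2)$, are new.
- We give a method, OFedMS, that uses one gradient per sample. Its leading regret term does not depend on $p$ or $q$.
- We reduce the tracking of a Gaussian random walk to static regret (Lemma 4). The reduction applies to any uplink. It yields a lower bound in bits that holds for every schedule (Theorem 3).
- We solve the design problem of [1]. Its choice $L=1$ is correct for the whole class of one-pass methods. Its reliance on subsampling, however, costs a polynomial factor in communication.

### 1.3 Outline and Notations

Section 2 defines the problem, Section 3 gives the methods, and Section 4 states and proves the results. We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm. The law $\mathcal N(v)$ is the centered Gaussian on $\mathbb R^D$ with covariance $(v/D)I$, so its mean squared norm is $v$. Constants in $O(\cdot)$ are absolute, and information is measured in nats.

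## 2 Online Federated Learning (OFL)

### 2.1 Sequential Data Acquisition

At step $t$ the server broadcasts $w_t\in\mathbb R^D$. Client $k$ then receives a sample with loss function $f_{k,t}$ and suffers $f_{k,t}(w_t)$. The stream is arbitrary but fixed in advance.

**Definition 1 (one-pass method).** During step $t$, client $k$ may evaluate the value and gradient of $f_{k,t}$ at $N$ adaptively chosen points. It has no other access to $f_{k,t}$. Memory, computation, shared randomness and the downlink are unlimited.

FedOGD, OFedIQ and their error-feedback variants are one-pass methods with $N=1$.

**Definition 2 ($(L,p,q)$-uplink).** Let $L$ divide $T$. At the end of every $L$-th step, each client is sampled independently with probability $p$. A sampled client sends $q$ bits, which may be any function of everything it has seen.

We put $r=\min\{1,q/D\}$ and $\gamma=pr/L$. For $q=O(D)$, the average traffic is of order $\gamma KD$ bits per step.

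### 2.2 Online Optimization

Let $f_t=\frac1K\sum_k f_{k,t}$. We use the regret of [1] divided by $K$:
$$\mathrm{regret}_T=\mathbb E\sum_t\big[f_t(w_t)-f_t(w_\star)\big].$$

**Assumption 1.** Every $f_{k,t}$ is convex and $\beta$-smooth.

**Assumption 2.** The comparator $w_\star$ minimizes $\sum_t f_t$ over $\mathbb R^D$, has norm at most $R$, and satisfies
$$\frac1{KT}\sum_{k,t}\|\nabla f_{k,t}(w_\star)\|^2\le\sigma^2,\qquad \frac1T\sum_t\|\nabla f_t(w_\star)\|^2\le\bar\sigma^2 .$$

Let $\mathcal F$ be the class of such streams. The parameters are known, and $0<\sigma/\sqrt K\le\bar\sigma\le\sigma$. Here $\sigma$ bounds the heterogeneity $\sigma_{\rm diff}$ of [1]. Taking $\bar\sigma=\sigma$ gives exactly the setting of [1], while $\bar\sigma=\sigma/\sqrt K$ corresponds to uncorrelated clients.

## 3 Methods

We describe the methods for $L=1$, with time numbered $0,\dots,T-1$ and $T\ge2$. For $L>1$, they are run on the losses averaged over each period. Let
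$$Q=2KTD\big(1+\sigma/(\beta R)\big),\qquad \Lambda=\log_2Q .$$
One coordinate is sent as a word of $b=O(\Lambda)$ bits. Put
$$m=\min\Big\{D,\Big\lfloor \frac{q}{b(\lceil\log_2T\rceil+1)}\Big\rfloor\Big\},\qquad \rho=\frac mD .$$
If $m\ge1$, then $1/\rho=O(\Lambda^2/r)$. Random coordinate sets are drawn from the shared randomness.

### 3.1 Vanilla Method

Each sampled client sends $m$ uniformly random coordinates of $\nabla f_{k,t}(w_t)$, chosen independently of the other clients. The server adds these sparse vectors and divides by $Kp\rho$. It then takes a gradient step of size $\eta$ and projects onto the ball of radius $R$. This is essentially OFedIQ with a sparsifier.

### 3.2 Multi-Scale Method: OFedMS

OFedMS evaluates gradients at a stale anchor and corrects the anchor with rough estimates of recent gradients. Staleness hurts only when successive gradients are positively correlated. In that case a slightly enlarged correction earns a surplus. The surplus pays for the estimation variance, provided that this variance scales with the *averaged* gradient. We obtain such estimates by having all clients report the same coordinates.

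The parameters are $\eta>0$, $\alpha,z\in(0,1]$, and $\Gamma$, a large constant multiple of $\Lambda$. Let $J$ be the least integer with $2^J\ge\min\{T,\Gamma/(p\rho)\}$. For $0\le j\le J$, a *level-$j$ block* is an interval $[i2^j,(i+1)2^j)$.

**i) Local update.** Client $k$ computes $g_{k,t}=\nabla f_{k,t}(x_t)$ at the broadcast anchor $x_t$. It maintains the block sums $S_{k,I}=\sum_{t\in I}g_{k,t}$. We write $g_t$ and $S_I$ for the averages over $k$, and set $g_{k,t}=0$ for $t\ge T$.

**ii) Transmission.** A block $I$ of length $\ell$ is reported during the window of $\ell$ steps that starts at its last step. Windows of one level are disjoint, so each message can give $m$ words to every level.

*Short blocks ($p\ell<z\Gamma$).* Whenever client $k$ is sampled in the window, it sends a fresh, independently chosen set of $m$ coordinates of $S_{k,I}$. The estimate $\hat S_I$ is the sum of the received sparse vectors divided by $Kp\rho\ell$.

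*Long blocks ($p\ell\ge z\Gamma$).* Let $n_\ell=1$ if $p\ell<\Gamma$, and $n_\ell=\lceil p\ell/2\rceil$ otherwise. Let $P$ project onto a uniformly random set of coordinates, common to all clients, of relative size $\rho_\ell=\min\{1,n_\ell\rho\}$. Client $k$ sends $PS_{k,I}$ in its first $n_\ell$ messages of the window. Let $\pi_\ell$ be the probability that every client is sampled at least $n_\ell$ times. If this happens, set $\hat S_I=PS_I/(\pi_\ell\rho_\ell)$. Otherwise set $\hat S_I=0$.

Level $J$ is needed only when $2^J<T$. Its blocks are then long and have $\rho_\ell=1$. The server therefore learns $S_I$ exactly, unless some client is sampled too rarely. We call this an *outage*. After an outage the server plays $0$ forever.

**iii) Global update.** Let $e_0(t)=t$, and let $e_j(t)=\max\{0,(\lfloor t/2^j\rfloor-1)2^j\}$ for $j\ge1$. For $j<J$, the interval $[e_{j+1}(t),e_j(t))$ consists of at most three level-$j$ blocks. Their windows end before step $t$, as do those of the level-$J$ blocks in $[0,e_J(t))$.

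Let $\mathcal W_t$ collect these blocks over all $j<J$. Then $|\mathcal W_t|\le3J$, and a block $I$ lies in $\mathcal W_t$ for at most $3|I|$ values of $t$. The server broadcasts
$$x_t=-\eta\sum_{t'<e_J(t)}g_{t'},\qquad w_t=x_t-\eta\sum_{I\in\mathcal W_t}\kappa(I,t)\,\hat S_I, \tag{1}$$
where
$$\kappa(I,t)=1+\frac\alpha J\,\#\{\text{blocks of level below }J\text{ containing both }I\text{ and }t\}\in[1,2].$$

## 4 Regret Analysis

### 4.1 Main Results

Define
$$B=\frac{\beta R^2}{\gamma},\qquad X=\frac{\sigma^2\gamma T}{K\beta^2R^2},\qquad \nu=\frac{K-1}{3K-2},$$
$$\Phi=\begin{cases}B\sqrt X=\sigma R\sqrt{T/(\gamma K)},& X\le1,\\ B,&1\le X\le1/r,\\ B\,(rX)^{\nu},&X\ge1/r,\end{cases}$$
and
$$\Psi=\min\Big\{\beta R^2T,\ \max\big\{\bar\sigma R\sqrt{LT},\ \beta R^2L,\ B/K,\ \Phi\big\}\Big\}.$$
Below, $c_1$ and $c_2$ are sufficiently large absolute constants.

**Theorem 1 (achievability).** Let $q\ge c_1\Lambda^2$, with $D$ arbitrary.

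(a) For every $\alpha\in(0,1]$, OFedMS can be tuned so that on every stream in $\mathcal F$,
$$\mathrm{regret}_T\le(1+\alpha)\,\bar\sigma R\sqrt{LT}+O(\Lambda^5/\alpha)\,B\max\{1,rX\}^{\nu}.$$

(b) Some one-pass method with $N=1$ has regret $O(\Lambda^5\Psi)$ on every stream in $\mathcal F$.

**Theorem 2 (converse).** Suppose that
$$D\ge c_2\big(T+\beta^2R^2/\bar\sigma^2\big)\log(2KTN). \tag{2}$$
Then every one-pass method using the $(L,p,q)$-uplink has regret at least $\Psi/6400$ on some stream in $\mathcal F$.

The next theorem lets the method choose its own schedule.

**Theorem 3 (any schedule).** Assume (2), and let $1/D\le\gamma\le1$. Suppose that at every step each client may send a binary string of any length, possibly empty, with total length at most $\gamma KDT$ on every input. Then every one-pass method has, on some stream in $\mathcal F$, regret
$$\Omega\Big(\min\Big\{\beta R^2T,\ \bar\sigma R\sqrt T+\beta R^2+\frac BK+B\min\{1,\sqrt X\}\Big\}\Big).$$

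### 4.2 Optimization of the Uplink

For fixed $\gamma$, the quantity $\Psi$ is nondecreasing in $L$ and $r$. It is therefore minimized by
$$L=1,\qquad p=1,\qquad q=\gamma D .$$
Moreover, $B^2rX=\sigma^2R^2LT/(pK)$ and $\nu<1/3$. For $p=1$ this gives $\Phi\le\max\{B,\bar\sigma R\sqrt{LT}\}$. Hence this choice attains the bound of Theorem 3, and no adaptive schedule improves on it by more than logarithmic factors. Substitution gives the following comparison.

**Corollary 1.** Assume the conditions of Theorems 1 and 2 and $X\ge1$. Up to logarithmic factors and the cap $\beta R^2T$, the minimax regrets at equal traffic $\gamma$ are as follows.

| Technique | $(L,p,r)$ | Minimax regret | Least $\gamma$ giving regret $\tilde O(\sqrt T)$ |
|---|---|---|---|
| Periodic transmission | $(1/\gamma,1,1)$ | $\bar\sigma R\sqrt{T/\gamma}$ | $1$ |
| Client subsampling | $(1,\gamma,1)$ | $\bar\sigma R\sqrt T+(\beta R^2/\gamma)X^{\nu}$ | $T^{-K/(4K-2)}$ |
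| Quantization | $(1,1,\gamma)$ | $\bar\sigma R\sqrt T+\beta R^2/\gamma$ | $T^{-1/2}$ |

In the last column $T\to\infty$, $D$ is polynomial in $T$, and the remaining parameters are fixed. In this limit, $\tilde\Theta(KD\sqrt T\,\beta R/\bar\sigma)$ bits are necessary and sufficient for regret $\tilde O(\bar\sigma R\sqrt T)$, over all schedules.

The optimized OFedIQ of [1] uses at least two bits per coordinate and obtains any further saving from $p$. It thus belongs to the second row. For large $K$, even the best method on that uplink needs nearly $T^{1/4}$ times more bits than the third row.

### 4.3 Proof of Main Theorems

Replacing $f(w)$ by $f(Rw)/(\beta R^2)$, we assume $\beta=R=1$.

We may also assume $L=1$. Apart from $\Lambda$, which only decreases, each bound for $(L,T)$ is $L$ times the bound for $(1,T/L)$.

- For Theorem 1, the period averages form a stream in $\mathcal F$ by Jensen's inequality. If there is only one period, playing $0$ suffices.
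- For Theorem 2, repeat each loss $L$ times. The $L$ models of a period are determined before its messages are sent. By convexity, replacing them by their average does not increase the loss. This gives a method with period $1$ and $NL$ queries.

Throughout, put $z=\max\{1,rX\}^{-1/(3K-2)}$ and $\Phi_+=B\max\{1,rX\}^\nu$. Since $B=1/(pr)$,
$$Bz^{1-K}=\Phi_+,\qquad \frac{\sigma^2Tz}{Kp^2r}\le\Phi_+^3, \tag{3}$$
with equality in the second relation when $rX\ge1$.

#### 4.3.1 Proof of Theorem 1

A convex $1$-smooth function satisfies [19, Theorem 2.1.5]
$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2 . \tag{4}$$

**Lemma 1.** For such $f$ and all $w,x,u$,
$$f(w)-f(u)\le\langle\nabla f(x),w-u\rangle+\tfrac12\|w-x\|^2-\tfrac12\|\nabla f(x)-\nabla f(u)\|^2 .$$

*Proof.* Use the right side of (4) with $y=w$ and the left side with $y=u$. ∎

Let $\chi_t=\frac1K\sum_k\|g_{k,t}\|^2$ and $V=\frac1K\sum_{k,t}\|g_{k,t}-\nabla f_{k,t}(w_\star)\|^2$. Then
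$$\sum_t\chi_t\le2\sigma^2T+2V,\qquad \sum_t\|g_t\|^2\le(1+\alpha)\bar\sigma^2T+(1+1/\alpha)V. \tag{5}$$

We first analyze the *ideal run* of OFedMS, in which words are exact and level-$J$ sums always arrive. In this run the anchors, and hence all $g_{k,t}$, are deterministic.

**Lemma 2.** Let $a_1=2\Gamma z^{1-K}/(p\rho)$. For a block $I$ of length $\ell$ and level below $J$, we have $\mathbb E\hat S_I=S_I$ and
$$\ell\,\mathbb E\|\hat S_I\|^2\le a_1\|S_I\|^2+\mathbf 1\{p\ell<z\Gamma\}\,\frac{\ell}{Kp\rho}\sum_{t\in I}\chi_t .$$

*Proof.* Unbiasedness follows from the normalizations. For a short block, $\hat S_I$ is a sum of $K\ell$ independent terms. Its variance is at most
$$\frac{1}{K^2p\rho\ell}\sum_k\|S_{k,I}\|^2\le\frac1{Kp\rho}\sum_{t\in I}\chi_t ,$$
and $\ell\le a_1$.

For a long block, $\mathbb E\|\hat S_I\|^2=\|S_I\|^2/(\pi_\ell\rho_\ell)$. We choose $\Gamma$ so that $\Gamma\ge2$ and $Ke^{-\Gamma/8}\le1/2$.

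If $p\ell<\Gamma$, concavity of $1-e^{-y}$ gives $\pi_\ell\ge(1-e^{-p\ell})^K\ge\frac12(p\ell/\Gamma)^K$. Hence
$$\frac{\ell}{\pi_\ell\rho_\ell}\le\frac{2\Gamma}{p\rho}\Big(\frac{p\ell}{\Gamma}\Big)^{1-K}\le a_1 .$$

If $p\ell\ge\Gamma$, the Chernoff bound gives $\pi_\ell\ge1-Ke^{-p\ell/8}\ge1/2$. Hence $\ell/(\pi_\ell\rho_\ell)\le\max\{2\ell,4/(p\rho)\}$. This is at most $a_1$, because $\ell\le2^{J-1}<\Gamma/(p\rho)$. ∎

**The ideal run.** Let $\kappa(t',t)$ equal $1$ plus $\alpha/J$ times the number of blocks of level below $J$ that contain both $t'$ and $t$. If $t'\in I$ and $t\notin I$, every block containing both times contains $I$. Also, $\kappa(t',t)=1$ for $t'<e_J(t)$. Thus (1) gives
$$\mathbb Ew_t=-\eta\sum_{t'<t}\kappa(t',t)\,g_{t'} .$$
Let $U=\sum_I\|S_I\|^2$, summed over all blocks of level below $J$. Then $\kappa(t,t)=1+\alpha$ and
$$\sum_{t',t}\kappa(t',t)\langle g_{t'},g_t\rangle=\Big\|\sum_tg_t\Big\|^2+\frac\alpha JU .$$
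Since $-\langle\sum_tg_t,w_\star\rangle\le\frac1{2\eta}+\frac\eta2\|\sum_tg_t\|^2$, we obtain
$$\sum_t\langle g_t,\mathbb Ew_t-w_\star\rangle\le\frac1{2\eta}+\frac{\eta(1+\alpha)}2\sum_t\|g_t\|^2-\frac{\eta\alpha}{2J}U. \tag{6}$$
The last term is the surplus mentioned in Section 3.2.

Let $a_2=72J\Gamma z/(Kp^2\rho)$. The distinct lengths of short blocks sum to at most $2z\Gamma/p$. By Cauchy–Schwarz, Lemma 2 and (5),
$$\frac12\sum_t\mathbb E\|w_t-x_t\|^2\le18J\eta^2\sum_I|I|\,\mathbb E\|\hat S_I\|^2\le18J\eta^2a_1U+\eta^2a_2(\sigma^2T+V), \tag{7}$$
where the middle sum runs over the blocks used in (1).

Suppose $\eta\le\alpha/(36J^2a_1)$. Then the surplus in (6) cancels the $U$ term in (7). The coefficient of $V$ obtained from (5) and (6) is at most $2\eta/\alpha\le1/4$. The coefficient in (7) is also at most $1/4$, since $a_2\le18Ja_1^2$. Applying Lemma 1 to each $f_{k,t}$ with $x=x_t$ contributes $-V/2$. Therefore
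$$\mathrm{regret}_T\le\frac1{2\eta}+\frac\eta2(1+\alpha)^2\bar\sigma^2T+\eta^2a_2\sigma^2T. \tag{8}$$
Choose $1/\eta=(1+\alpha)\bar\sigma\sqrt T+36J^2a_1/\alpha+(a_2\sigma^2T)^{1/3}$. The right side of (8) is then at most
$$(1+\alpha)\bar\sigma\sqrt T+18J^2a_1/\alpha+\tfrac32(a_2\sigma^2T)^{1/3}.$$
We have $J,\Gamma=O(\Lambda)$ and $1/\rho=O(\Lambda^2/r)$. By (3), the last two terms are $O(\Lambda^5/\alpha)\Phi_+$.

**Rounding and outages.** In the actual method, clients round each coordinate of $g_{k,t}$ to a multiple of $Q^{-c}$, for a large constant $c$. This adds to $f_{k,t}$ a linear function with slope of norm at most $\epsilon_0=\sqrt DQ^{-c}\le1$. Without outages these linear functions are deterministic. The proof of (8) did not use the optimality of $w_\star$. So (7) and (8) hold for the perturbed losses, with $\sigma+\epsilon_0$ and $\bar\sigma+\epsilon_0$.

We next bound the anchors. Let $F_i$ be the sum of the perturbed $f_t$ over the $i$-th level-$J$ block. The anchor in that block is $y_{i-1}$, where
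$$y_{-1}=y_0=0,\qquad y_{i+1}=y_i-\eta\nabla F_i(y_{i-1}).$$
Put $E_i=\nabla F_i(y_{i-1})-\nabla F_i(w_\star)$ and $E_{-1}=0$. Let $G_0=T(\sigma+1)$, which bounds $\|\nabla F_i(w_\star)\|$.

Since $\eta2^J\le1/2$, co-coercivity gives $\langle E_i,y_{i-1}-w_\star\rangle\ge2\eta\|E_i\|^2$. Also $\|y_i-y_{i-1}\|\le\eta(\|E_{i-1}\|+G_0)$. With $\phi_i^2=\|y_i-w_\star\|^2+\eta^2\|E_{i-1}\|^2$, expanding the square yields
$$\|y_i-w_\star-\eta E_i\|^2+\eta^2\|E_i\|^2\le\phi_i^2+\eta^2G_0^2 .$$
Hence $\phi_{i+1}\le\phi_i+2\eta G_0$.

All anchors, gradients and block sums are therefore of size $Q^{O(1)}$, with an exponent independent of $c$ and $\Gamma$. By (7), so is $\mathbb E\|w_t\|^2$. Consequently each coordinate of a block sum fits exactly in $b=O(\Lambda)$ bits, and rounding adds at most $\epsilon_0Q^{O(1)}$ to the regret.

An outage has probability at most $KTe^{-\Gamma/8}$. Playing $0$ in place of the outage-free iterate $w_t$ costs at most $\|\nabla f_t(0)\|\,\|w_t\|$. By Cauchy–Schwarz, outages add at most $Q^{O(1)}e^{-\Gamma/16}$. For large $c$ and $\Gamma/\Lambda$, the two additions total at most $1\le B$. This proves (a).

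**Proof of (b).** Playing $0$ has regret at most $T/2$, because $\sum_tf_t$ is $T$-smooth and is minimized at $w_\star$. If $X\ge1$, then $\Phi=\Phi_+$, and (a) with $\alpha=1$ gives the other bound in $\Psi$.

If $X<1$, use the vanilla method, now with $g_{k,t}=\nabla f_{k,t}(w_t)$. Let $\omega=1/(Kp\rho)=O(\Lambda^2B/K)$. The gradient estimate is conditionally unbiased, with second moment at most $\|g_t\|^2+\omega\chi_t$. Telescoping $\|w_t-w_\star\|^2$, and using Lemma 1 with $x=w_t$ and (5) with $\alpha=1$, gives
$$\mathrm{regret}_T\le\frac1{2\eta}+\eta(\bar\sigma^2+\omega\sigma^2)T+\Big(\eta(1+\omega)-\frac12\Big)\mathbb EV .$$
Take $1/\eta=2(1+\omega)+\sqrt{(\bar\sigma^2+\omega\sigma^2)T}$. The regret is then $O(\Lambda^2)(\bar\sigma\sqrt T+1+B/K+B\sqrt X)$. Since $\|w_t\|\le1$, words of $O(\Lambda)$ bits again suffice, and rounding adds at most $1$. ∎

#### 4.3.2 Proof of Theorem 2

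We construct losses that look like quadratics centered near a moving point. No fixed model is good for such quadratics. Each true loss, however, contains a hidden valley that leads to the endpoint of the motion. The learner must track the motion, while the comparator stays at the endpoint.

**Lemma 3.** For $v\in\mathbb R^D$ and $\varepsilon>0$, let $h_v$ be the convex conjugate of
$$\varphi_v(a)=\max\big\{\tfrac12\|a\|^2,\ \tfrac14\|a\|^2+\langle a,v\rangle-\varepsilon^2\big\}.$$
Then $h_v$ is convex and $2$-smooth, $h_v(v)\le\varepsilon^2$, and $\|\nabla h_v(v)\|\le2\varepsilon$. If $\langle\xi,v\rangle\le\varepsilon\|\xi\|$, then $h_v(\xi)=\frac12\|\xi\|^2$ and $\nabla h_v(\xi)=\xi$.

*Proof.* The function $\varphi_v$ is $\frac12$-strongly convex, so $h_v$ is $2$-smooth. From $\varphi_v(0)=0$ and $\varphi_v\ge\frac12\|\cdot\|^2$ we get $0\le h_v\le\frac12\|\cdot\|^2$. The second branch of $\varphi_v$ gives $h_v(v)\le\varepsilon^2$. Nonnegativity and smoothness give $\|\nabla h_v(v)\|^2\le4h_v(v)$.

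If $\langle\xi,v\rangle\le\varepsilon\|\xi\|$, then $\langle\xi,v\rangle\le\frac14\|\xi\|^2+\varepsilon^2$, so $\varphi_v(\xi)=\frac12\|\xi\|^2$. Hence $h_v(\xi)\ge\frac12\|\xi\|^2$. The nonnegative differentiable function $\frac12\|\cdot\|^2-h_v$ thus vanishes at $\xi$, and so does its gradient. ∎

**The tracking game.** Fix $\tau\ge0$, an integer $\ell$, and a real $\Delta$ with $1\le\ell\le\Delta\le T/32$. Put
$$\lambda=\frac\ell\Delta,\qquad s^2=\frac{\Delta^2}{\ell T},\qquad n=\Big\lfloor\frac T{2\ell}\Big\rfloor .$$
The game has $n$ epochs of $\ell$ steps, and $T/4\le n\ell\le T/2$. Draw independent vectors $\theta_j\sim\mathcal N(s^2)$ and $\zeta_{k,j}\sim\mathcal N(\tau^2)$. Let $\bar\zeta_j$ be the average of $\zeta_{k,j}$ over $k$.

At the start of epoch $j$, all variables of earlier epochs become public, and client $k$ receives
$$Y_{k,j}=\theta_j+\zeta_{k,j}-\bar\zeta_j .$$
At each step $t$ of the epoch, before that step's messages, the server outputs a guess $\hat\theta_t$. Call the game *hard* for an uplink if every protocol satisfies
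$$\sum_j\ \sum_{t\text{ in epoch }j}\mathbb E\|\hat\theta_t-\theta_j\|^2\ge(1-\lambda/2)\,s^2n\ell .$$

**Lemma 4 (tracking reduces to static regret).** Assume (2), $\tau\le\sigma$ and $(1-\lambda)s\le\bar\sigma/2$. If the game is hard for an uplink, then every one-pass method using that uplink has regret at least $\Delta/100$ on some stream in $\mathcal F$.

*Proof.* Let $\varepsilon=\min\{(128T)^{-1/2},\bar\sigma/4\}$, and define
$$\mu_j=\lambda\sum_{i\le j}\theta_i,\quad u=\mu_n,\quad v_j=u-\mu_j,\quad d_{k,j}=\lambda\theta_j-Y_{k,j}.$$
The average of $d_{k,j}$ over $k$ is $\bar d_j=-(1-\lambda)\theta_j$. Each $\mu_j$ and $v_j$ has mean squared norm at most $n\lambda^2s^2\le1/2$.

In epoch $j$, use the convex $1$-smooth losses
$$f_{k,t}(w)=\tfrac12h_{v_j}(w-\mu_j)+\tfrac12\langle d_{k,j},w-\mu_j\rangle+\tfrac14\|d_{k,j}\|^2 .$$
Let $G$ be the sum of $\nabla f_t(u)$ over these $n\ell$ steps. In the remaining $T_2\ge T/2$ steps, give every client the loss
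$$\tfrac12\|w-u\|^2-\langle G,w-u\rangle/T_2 .$$
Then $u$ minimizes $\sum_tf_t$. The last $T_2$ steps contribute at least $-\|G\|^2/T$ to the regret.

*Membership in $\mathcal F$.* Let $\mathcal A$ be the event that $\|\theta_j\|^2\le2s^2$, $\|\zeta_{k,j}\|^2\le2\tau^2$ and $\|\mu_j\|\le1$ for all $j,k$. By the chi-square tail bound, $\mathcal A$ fails with probability at most $(K+2)Te^{-D/8}$. On $\mathcal A$, every step of an epoch satisfies
$$\|\nabla f_t(u)\|\le\tfrac12\|\bar d_j\|+\varepsilon\le\frac{\bar\sigma}{\sqrt2},\qquad \frac1K\sum_k\|\nabla f_{k,t}(u)\|^2\le\frac{\bar\sigma^2+\tau^2}2\le\sigma^2 .$$
The later gradients at $u$ have norm $\|G\|/T_2\le\bar\sigma$. So on $\mathcal A$ the stream lies in $\mathcal F$, with $w_\star=u$.

*The valley is not found.* Run the method for $n\ell$ steps, with the same randomness, on the quadratics $\frac14\|w-\mu_{j-1}-Y_{k,j}\|^2$. This quadratic run is a protocol for the tracking game. Every point $w$ that it queries or plays in epoch $j$ is, jointly with $\mu_j$, independent of $v_j$. Hence
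$$\Pr\big[\langle w-\mu_j,v_j\rangle>\varepsilon\|w-\mu_j\|\big]\le e^{-\varepsilon^2D}.$$
Let $\mathcal B$ be the event that this happens at none of the at most $T(KN+1)$ points. On $\mathcal B$, Lemma 3 shows that the true losses have the same values and gradients as the quadratics at all these points. By induction, the two runs coincide. By (2), the probability that $\mathcal A\cap\mathcal B$ fails is at most $T^{-c}$, where $c$ can be made any constant by enlarging $c_2$.

*The regret.* In the quadratic run, let $\hat\theta_t$ be the projection of $w_t-\mu_{j-1}$ onto the ball of radius $\sqrt2s$. On $\mathcal A$, this projection does not increase the distance to $\theta_j$. So on $\mathcal A\cap\mathcal B$ the realized regret is at least
$$Z=\sum_j\sum_{t\text{ in epoch }j}\Big[\tfrac14\|\hat\theta_t-\theta_j\|^2-\tfrac14\|\bar d_j\|^2-\tfrac12\langle\bar d_j,v_j\rangle-\tfrac12\varepsilon^2\Big]-\frac{\|G\|^2}T .$$
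We have $\mathbb E\langle\bar d_j,v_j\rangle=0$, $(1-\lambda/2)-(1-\lambda)^2\ge\lambda/2$, and $\lambda s^2=\Delta/T$. Also $\|G\|\le\frac\ell2\|\sum_j\bar d_j\|+n\ell\varepsilon$, so $\mathbb E\|G\|^2\le\Delta^2/4+T^2\varepsilon^2/2$. Hardness now gives
$$\mathbb EZ\ge\frac\Delta{32}-\frac{\Delta^2}{4T}-\frac34T\varepsilon^2\ge\frac\Delta{64}.$$

Since $s^2\le T$, we have $\mathbb EZ^2\le T^{O(1)}$. On $\mathcal A$ the realized regret is always at least $-T^{O(1)}$, by Fenchel's inequality $h_v(\xi)+\langle d,\xi\rangle\ge-\varphi_v(-d)$. Hence the expectation of the realized regret times $\mathbf 1_{\mathcal A}$ is at least
$$\mathbb EZ-T^{O(1)}T^{-c/2}\ge\Delta/100$$
for large $c$. Some stream in $\mathcal A$ therefore has expected regret at least $\Delta/100$. ∎

It remains to find hard games. Fix an epoch and drop its index. Condition on the earlier epochs, all randomness of the protocol, and the entire sampling pattern. Let $\mathcal S$ be the set of clients sampled in the epoch and $M$ the number of their messages.

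The transcript $\Pi$ of the epoch is now a function of $(Y_k)_{k\in\mathcal S}$, with entropy $H(\Pi)\le Mq$. Each message depends only on its sender's input and the earlier messages. So the inputs that produce a given transcript form a product set. Every guess in the epoch has mean squared error at least $s^2-\mathcal E$, where
$$\mathcal E=\mathbb E\big\|\mathbb E[\theta\mid\Pi]\big\|^2 .$$
Let $\bar{\mathcal E}$ be the average of $\mathcal E$ over the conditioning and the epochs. The game is hard if $\bar{\mathcal E}\le\lambda s^2/2$ for every protocol.

**Lemma 5.**

(a) $\mathcal E\le2rMs^2$.

(b) If $0<\tau^2\le Ks^2$, then $\mathcal E\le2rMs^4/\tau^2$.

(c) If $\tau>0$ and $|\mathcal S|<K$, then $\mathcal E\le\dfrac{2rMs^4}{\tau^2(1-|\mathcal S|/K)}$.

*Proof.* A law with mean $x$ has relative entropy at least $D\|x\|^2/(2v)$ with respect to $\mathcal N(v)$. So for $W\sim\mathcal N(v)$ and any random variable $\Xi$,
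$$\mathbb E\big\|\mathbb E[W\mid\Xi]\big\|^2\le v\min\{1,\ 2I(W;\Xi)/D\}. \tag{9}$$
This proves (a).

Suppose next that $Y_k=\vartheta+W_k$ for $k\in\mathcal S$, with independent $\vartheta\sim\mathcal N(v_0)$ and $W_k\sim\mathcal N(v_1)$. Put $W=\sum_{k\in\mathcal S}W_k$. We claim that
$$\mathbb E[\vartheta\mid\Pi]=\frac{v_0}{v_1}\,\mathbb E[W\mid\Pi],\qquad \mathbb E\big\|\mathbb E[W\mid\Pi]\big\|^2\le2rMv_1 . \tag{10}$$
The Gaussian vector $\vartheta-(v_0/v_1)W$ is uncorrelated with every $Y_k$, $k\in\mathcal S$. It is therefore independent of $\Pi$, which gives the identity.

For the inequality, the product structure shows that the $W_k$ are independent given $(\vartheta,\Pi)$. Thus the vectors $\bar W_k=\mathbb E[W_k\mid\vartheta,\Pi]$ satisfy
$$\mathbb E\langle\bar W_k,\bar W_{k'}\rangle=\mathbb E\langle W_k,W_{k'}\rangle=0\qquad(k\ne k').$$
Independence of the $W_k$ and $\vartheta$ also gives $\sum_kI(W_k;\vartheta,\Pi)\le H(\Pi)$. By Jensen's inequality and (9),
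$$\mathbb E\big\|\mathbb E[W\mid\Pi]\big\|^2\le\sum_{k\in\mathcal S}\mathbb E\|\bar W_k\|^2\le v_1\min\{|\mathcal S|,\ 2H(\Pi)/D\}\le2rMv_1 .$$

For (b), comparing covariances shows that $(Y_k)_{k\in[K]}$ has this form with $v_1=\tau^2$ and $v_0=s^2-\tau^2/K$. The average of the $Y_k$ is $\theta=\vartheta+\frac1K\sum_{k\in[K]}W_k$. The $W_k$ outside $\mathcal S$ are independent of $\Pi$. Hence $\mathbb E[\theta\mid\Pi]=(s^2/\tau^2)\mathbb E[W\mid\Pi]$, and (10) applies.

For (c), the $|\mathcal S|\times|\mathcal S|$ matrix $\tau^2(I-\mathbf 1\mathbf 1^{\mathsf T}/K)$ dominates $v_1I$, where $v_1=\tau^2(1-|\mathcal S|/K)$. On $\mathcal S$ we may therefore write $\zeta_k-\bar\zeta=W_k+W_k'$, with the family $(W_k')$ independent of $\theta$ and $(W_k)$. Conditioning on $(W'_k)$ can only increase $\mathcal E$. Now apply (10) with $\vartheta=\theta$. ∎

**Choice of the game.** Let $\Delta_0=\Psi/32\le T/32$. If $\Delta_0<1$, let every loss be $\frac12\|w-u\|^2$, where $u$ is a fixed unit vector with a random sign. The first step alone gives expected regret at least $1/2$, which suffices.

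Assume now that $\Delta_0\ge1$. In each case below we find a hard game that satisfies the conditions of Lemma 4 and has $\Delta\ge\Delta_0/2$. Note that $r\,\mathbb EM=\gamma K\ell$.

*Case 1: $\Delta_0\le\bar\sigma\sqrt T/2$.* Take $\ell=1$, $\Delta=\Delta_0$ and $\tau=0$. Then $s\le\bar\sigma/2$. The only guess in an epoch precedes its messages, so the game is hard.

*Case 2: $\Delta_0\le B/(4K)$.* Take $\ell=\Delta=\lfloor\Delta_0\rfloor$ and $\tau=0$. Then $\lambda=1$, and Lemma 5(a) gives $\bar{\mathcal E}/s^2\le2K\Delta/B\le1/2$.

*Case 3: $\Delta_0\le B\min\{1,\sqrt X\}/4$.* Take $\ell=\Delta=\lfloor\Delta_0\rfloor$ and $\tau^2=\min\{\sigma^2,Ks^2\}$. Then $\lambda=1$ and $s^2=\Delta/T$. Lemma 5(b) gives
$$\frac{\bar{\mathcal E}}{s^2}\le2\max\Big\{\frac{\Delta^2}{B^2X},\ \frac\Delta B\Big\}\le\frac12 .$$

*Case 4: none of the above.* Then $\Delta_0\le\Phi/32$ and $\Phi>B\min\{1,\sqrt X\}$. Hence $rX>1$, $\Phi=\Phi_+$ and $\Delta_0>B/4$. By (3) and $\Phi\ge B$,
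$$\Phi^2\le\frac{\sigma^2Tz}{Kp}\le\frac{\bar\sigma^2Tz}{p}. \tag{11}$$
Since Case 1 fails, this forces $z\ge4p$.

Take $\ell=\lfloor z/(4p)\rfloor\ge z/(8p)$, $\Delta=\Delta_0$ and $\tau=\sigma$. Then $\ell\le B/4<\Delta$, and (11) gives $s^2\le\bar\sigma^2/128$. So the conditions of Lemma 4 hold.

The size $|\mathcal S|$ is binomial with parameters $K$ and $\pi=1-(1-p)^\ell$, where $p\ell/2\le\pi\le p\ell\le z/4$. Also $\mathbb E[M\mid\mathcal S]=|\mathcal S|p\ell/\pi\le2|\mathcal S|$. For $1\le i<K$ we have $\binom Ki\frac i{K-i}\le2\binom K{i-1}$. Hence
$$\mathbb E\Big[\frac{|\mathcal S|}{1-|\mathcal S|/K};\ |\mathcal S|<K\Big]\le\frac{2K\pi}{1-\pi}\le3K\pi .$$
Use Lemma 5(a) when $|\mathcal S|=K$ and Lemma 5(c) otherwise. This gives
$$\frac{\bar{\mathcal E}}{s^2}\le4rK\pi^K+\frac{12rK\pi s^2}{\sigma^2}.$$
Divide by $\lambda=\ell/\Delta$. Using $\pi\le p\ell$, $K\pi^{K-1}\le z^{K-1}$ and (3), we obtain
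$$\frac{\bar{\mathcal E}}{\lambda s^2}\le\frac{4\Delta z^{K-1}}B+\frac{96Kp^2r\Delta^3}{\sigma^2Tz}=\frac{4\Delta}\Phi+\frac{96\Delta^3}{\Phi^3}\le\frac12 .$$
So the game is hard.

In every case Lemma 4 gives regret at least $\Delta_0/200=\Psi/6400$. ∎

#### 4.3.3 Proof of Theorem 3

Lemma 4 holds for any uplink. With $\mathcal S=[K]$, the proof of Lemma 5(a) and (b) gives the same bounds with $H(\Pi)/D$ in place of $rM$.

Binary strings have a prefix-free code in which a string of length $i$ takes $2i+1$ bits. The expected entropies of the epoch transcripts therefore sum to at most $2\gamma KDT+KT\le3\gamma KDT$. This also accounts for information carried by silence.

Since $n\ge T/(4\ell)$, the average of $H(\Pi)/D$ over the epochs is at most $12\gamma K\ell$. Cases 1–3 thus hold with $12\gamma$ in place of $\gamma$. Together with the first-step bound $1/2$, they give the theorem. ∎

## 5 Conclusion

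We determined the minimax regret of one-pass OFL with large models for every transmission period, sampling rate and message length, up to logarithmic factors. At equal traffic, short messages from all clients at every step are best, subsampling comes second, and periodic transmission is worst. The best choice matches the regret order of full communication with $\tilde\Theta(KD\sqrt T)$ bits, and no schedule does substantially better.

The results concern expected regret on streams fixed in advance. We have not optimized the logarithmic factors or tested OFedMS experimentally. The converse requires condition (2) and one-pass gradient access. It does not cover small models or clients that store and revisit their samples, and we have not treated unequal sampling rates.
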